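# Exactly Equivariant Knapsack and Top-$k$ Operators via Sparse Dynamic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing the Bellman recursion for Knapsack or Top-$k$ with a separable regularizer gives permutation-equivariant operators only for Shannon's entropy, whose outputs are dense. We determine how much of this conflict between symmetry and sparsity remains when the recursion may be replaced by any dynamic program for the same problem. For Gini (sparsemax) regularization and programs without constant edge scores, the answer is arithmetic: exact equivariance on $n\ge2$ items is achievable if and only if the maxima may have $p(n)$ arguments, where $p(n)$ is the largest prime not exceeding $n$. The lower bound holds for programs of any size, and extends to $1.5$-Tsallis regularization for $n\ge5$. If edges may carry rational constants, two-argument Gini maxima suffice for every $n$. With suitable regularization strength, such sparse and exactly equivariant programs approximate the Shannon operator uniformly. Our programs are finite but very large, and we make no claim of efficiency.

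## 1 Introduction

A dynamic program (DP) becomes a differentiable layer when each of its maxima is regularized (Mensch and Blondel, 2018). Vivier-Ardisson et al. (2026) apply this method to the Bellman table for Knapsack and Top-$k$, and characterize two properties of the resulting operators. Relabeling the items commutes with the operator only under Shannon regularization (their Proposition 1). Hard $0/1$ outputs require a regularizer with bounded derivative, such as Gini or $1.5$-Tsallis (their Proposition 2). On that table, no strictly convex separable regularizer gives both.

The Bellman table is only one of infinitely many DPs for these problems. All of them agree before smoothing, but they can differ afterwards. It is therefore natural to ask whether the conflict comes from the regularizer or from the table.

A small example suggests an obstruction. For Top-$1$ on three tied items, the Gini-smoothed table returns $(5/16,5/16,3/8)$, while equivariance requires $(1/3,1/3,1/3)$. Rearranging two-argument maxima cannot help, because they never create a denominator divisible by $3$. Our main result is that, for Gini regularization, such denominators are the *only* obstruction.

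Our contributions are as follows.

- In Section 4.1, we show that the least fan-in of an equivariant Gini program without edge constants is exactly $p(n)$ (Proposition 2). For example, it is $113$ for $126$ items and $127$ for $127$ items.
- In Section 4.2, we give the lower bound, which also covers other Tsallis regularizers (Proposition 3).
- In Section 4.3, we give the construction, which is the main technical step (Proposition 4). With rational edge constants, it applies to any feasible set in $\{0,1\}^n$ and uses only the two-argument Gini maximum, with the same strength at every node.

## 2 Background and Related Work

**Selection problems.** For a nonempty $\mathcal Y\subseteq\{0,1\}^n$, let $\max_{\mathcal Y}(\theta)\triangleq\max_{y\in\mathcal Y}\langle\theta,y\rangle$. Top-$k$ corresponds to the constraint $\sum_iy_i=k$, with $1\le k<n$. Knapsack corresponds to $\langle w,y\rangle\le C$, with integers $C\ge1$ and $0\le w_i\le C$.

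**Smoothed maxima.** For $\alpha>1$ and $q$ in a probability simplex, let
$$\Omega(q)\triangleq\frac1\alpha\Big(\sum_iq_i^\alpha-1\Big),\qquad \max\nolimits_{\gamma\Omega}(u)\triangleq\max_q\ \langle q,u\rangle-\gamma\Omega(q).$$
The case $\alpha=2$ is Gini regularization, whose maximizer is sparsemax (Martins and Astudillo, 2016). The case $\alpha=3/2$ is $1.5$-Tsallis regularization, up to a factor absorbed in $\gamma>0$.

**Equivariance and associativity.** Mensch and Blondel (2018) show that Shannon's entropy is the only separable regularizer with an associative smoothed maximum. Vivier-Ardisson et al. (2026), the closest work to ours, show that equivariance of the Bellman table forces associativity. Our programs are equivariant although their maxima are not associative. Sparse equivariant operators can also be obtained by solving a regularized problem over $\operatorname{conv}(\mathcal Y)$ (Niculae et al., 2018; Sander et al., 2023). Those constructions do not address what smoothing a DP can achieve.

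**Arithmetic obstructions.** Tracking denominators is a known way to rule out exact averaging by gossip among pairs (Shi et al., 2016) or cliques (Liu et al., 2017). Our lower bound adapts this idea to nonlinear recursions. Divisibility also gives depth lower bounds for ReLU networks with restricted weights (Averkov et al., 2025).

**Symmetrization and sums of squares.** Our construction borrows two standard devices: pooling over all relabelings of the input (see, e.g., Murphy et al., 2019), and writing diagonally dominant quadratic forms as sums of squares (see, e.g., Ahmadi and Majumdar, 2019). The difficulty is that a Gini program has no averaging, subtraction or multiplication nodes with which to do the pooling.

## 3 Smoothing Arbitrary Dynamic Programs

We use the graph model of Mensch and Blondel (2018).

> **Definition 1 (Programs and their operators).** A *program* for $\mathcal Y$ is a finite directed acyclic multigraph with one source and one sink. Each edge $e$ has a *label* $a_e\in\{0,e_1,\dots,e_n\}$ and an *offset* $b_e\in\mathbb R$. The label sums along source-to-sink paths must be exactly the elements of $\mathcal Y$, with repetitions allowed. The *fan-in* is the largest in-degree. The program is *plain* if all offsets are zero.
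>
> Set $f_{\rm source}\triangleq0$ and, at every other node,
> $$f_v(\theta)\triangleq\max\nolimits_{\gamma\Omega}\Big(\big(f_u(\theta)+\langle a_e,\theta\rangle+\gamma b_e\big)_{e=(u,v)}\Big).$$
> The *value* of the program is $f\triangleq f_{\rm sink}$, and its *operator* is $\nabla f$.

At $\gamma=0$, every program computes $\max_{\mathcal Y}$. The Bellman table, with its unused cells deleted, is a plain program of fan-in $2$.

Let $G\le S_n$ preserve $\mathcal Y$. The operator is *$G$-equivariant* if $\nabla f(\sigma\theta)=\sigma\nabla f(\theta)$ for all $\sigma\in G$ and all $\theta$. This holds whenever $f$ is $G$-invariant. For Top-$k$, we take $G=S_n$. For Knapsack, following Vivier-Ardisson et al. (2026), we ask for a program for each $w$ such that
$$\nabla f^{\sigma w}(\sigma\theta)=\sigma\nabla f^w(\theta)\qquad\text{for all }\sigma\in S_n.$$

The value at strength $\gamma$ is $\gamma$ times the value at strength $1$ evaluated at $\theta/\gamma$. Hence the equivariance of a program does not depend on $\gamma$.

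The value is convex and continuously differentiable. Its gradient is the expected label sum of a *backward walk*, which starts at the sink and chooses an incoming edge at each node according to the maximizer $q$ at that node (Mensch and Blondel, 2018, Propositions 2 and 3). These facts follow by induction and the chain rule. Every program is also sparse.

> **Proposition 1 (Sparsity).** For $\alpha>1$, each program has a constant $K$ such that the backward walk only produces solutions $y$ with $\langle\theta,y\rangle\ge\max_{\mathcal Y}(\theta)-\gamma K$.

The proof is in Appendix A.1. In particular, an item that belongs to no such solution receives exactly $0$. A unique hard maximizer is recovered exactly once $\gamma$ is small enough.

## 4 Equivariant Sparse Operators

### 4.1 The least fan-in

> **Proposition 2 (Characterization of fan-in).** Let $n\ge2$ and use Gini regularization. For every $1\le k<n$, a plain program of fan-in at most $d$ with an equivariant Top-$k$ operator exists **if and only if** $d\ge p(n)$. For every $C\ge1$, the same holds for equivariant families of plain Knapsack programs.

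The proof, in Appendix A.2, combines the next two propositions.

For comparison, there is an elementary way to obtain symmetry. If $f$ is invariant under a subgroup of index $m$ in $G$, the smoothed maximum of its $m$ relabelings is $G$-invariant. Repeating this along a chain of subgroups gives fan-in $3$ for $S_4$.

For $n\ge5$, however, this method needs fan-in $n$. Some step of the chain must cut the alternating group, which has no proper subgroup of index less than $n$. Proposition 2 does better for every composite $n\ge6$.

### 4.2 The prime obstruction

> **Proposition 3 (Prime obstruction).** Let $\alpha=1+1/r$ for an integer $r\ge1$, and let $p\le n$ be a prime not dividing $r+1$. Consider a program for Top-$k$, or for Knapsack with $w=(C,\dots,C)$, whose offsets are rational with denominators prime to $p$. If its operator is $S_n$-equivariant, then its fan-in is at least $p$.

The proof is in Appendix A.3. It shows that dyadic offsets do not lower the threshold of Proposition 2. For plain $1.5$-Tsallis programs and $n\ge5$, it gives fan-in at least $p(n)$. This is tight when $n$ is prime, by the chain $S_n>S_{n-1}>\dots>S_1$.

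### 4.3 The construction

> **Proposition 4 (Equivariant Gini programs).** Use Gini regularization. Let $G\le S_n$ preserve $\mathcal Y$. Let $h:\mathbb R^n\to\mathbb R$ be convex and $G$-invariant, with $h-\max_{\mathcal Y}$ bounded, and let $\varepsilon>0$. For every sufficiently large $\gamma$, the following hold.
>
> 1. Some program for $\mathcal Y$ with fan-in at most $2$ and rational offsets has a $G$-invariant value $f$ with $\sup|f-h|\le\varepsilon$.
> 2. If $d\ge4$ and no prime factor of $|G|$ exceeds $d$, some plain program for $\mathcal Y$ with fan-in at most $d$ has a $G$-invariant value $f$ with $\sup|f-h-c|\le\varepsilon$ for a constant $c$.

One may always take $h=\max_{\mathcal Y}$, and the resulting program is equivariant at every strength $\gamma>0$.

If $\nabla h$ is $L$-Lipschitz, the operators are close as well. By convexity, for any unit vector $z$ and $s>0$,
$$\langle\nabla f-\nabla h,z\rangle\le 2\varepsilon/s+Ls/2,$$
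so $\|\nabla f-\nabla h\|_2\le2\sqrt{L\varepsilon}$ everywhere. Taking $h(\theta)=\log\sum_{y\in\mathcal Y}e^{\langle\theta,y\rangle}$ shows that the Shannon operator is a uniform limit of sparse, exactly equivariant Gini operators.

The proof, in Appendix A.4, starts from the observation that a Gini node with nearly equal inputs computes a weighted average plus a sum of squares. Composing nodes accumulates an asymmetric polynomial error. We show that the program can also add the square of any polynomial in a large enough linear space. It can therefore *complete* the error to an exactly symmetric polynomial. We apply the resulting gadget to the $|G|$ relabelings of a program that approximates $h$. These relabelings are nearly equal at every $\theta$, so the local identity gives global symmetry.

## Conclusion and Limitations

The uniqueness of Shannon's entropy among equivariant regularizers does not extend from the Bellman table to general dynamic programs. Plain Gini programs achieve exact equivariance at fan-in $p(n)$ and no lower. With rational offsets, fan-in $2$ suffices.

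**Limitations.** These results concern exact expressivity. Our programs contain $|G|$ copies of an already large program, and we give no useful bound on their size or on their constant $K$. Whether polynomial size is possible remains open, as does the exact threshold for $1.5$-Tsallis at composite $n$. The lower bound does not exclude approximate equivariance.

## A Proofs

**Notation.** We take $\gamma=1$ unless stated otherwise, and write $\bar u$ for the mean of the entries of $u$. A *gadget* is a graph as in Definition 1 with zero labels, whose sources hold real inputs. Its output is nondecreasing in the inputs, and increases by $c$ when all inputs do. The optimality conditions for $\max_\Omega(u)$ give a threshold $\tau$ such that
$$q_i=(u_i-\tau)_+^{1/(\alpha-1)}.\tag{1}$$
For two arguments, the Gini maximum at strength $\gamma$ is
$$g(a,b)=\begin{cases}\dfrac{a+b}2+\dfrac{(a-b)^2}{4\gamma}+\dfrac\gamma4&\text{if }|a-b|\le\gamma,\\[4pt] \max(a,b)&\text{otherwise.}\end{cases}\tag{2}$$

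### A.1 Proof of Proposition 1 (Sparsity)

By (1), $q_i>0$ implies $u_i>\tau\ge\max u-1$. Moreover $\max u\le\max_\Omega(u)\le\max u+1$. Hence each edge chosen by the walk has an input within $2$ of the value of its node.

Let $L$ bound the path lengths, and let $b=\max_e|b_e|$. Summing along the walk gives $\langle\theta,y\rangle+Lb\ge f(\theta)-2L$. Summing along an optimal path gives $f(\theta)\ge\max_{\mathcal Y}(\theta)-Lb$. Take $K=2L(1+b)$. ∎

### A.2 Proof of Proposition 2 (Characterization of fan-in)

**($\Rightarrow$)** For $n\ge3$, apply Proposition 3 with $r=1$ and the odd prime $p=p(n)$. In the Knapsack case, apply it to the member $w=(C,\dots,C)$ of the family. For $n=2$, fan-in $1$ allows only one path, while there are at least two feasible solutions.

**($\Leftarrow$)** Let $\mathcal Y$ be a Top-$k$ or Knapsack set, preserved by $G\le S_n$. We first build a plain program of fan-in at most $p(n)$ with a $G$-invariant value.

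If $n\ge5$, then $p(n)\ge5$, and no prime factor of $n!$ exceeds $p(n)$. Proposition 4(2) applies with $h=\max_{\mathcal Y}$.

If $n\le4$, then $S_n$ has a chain of subgroups down to the trivial group with indices at most $p(n)$. The indices are $(2)$, $(3,2)$ and $(3,2,2,2)$ for $n=2,3,4$. Intersecting the chain with $G$ does not increase them. Start from the Bellman table and move up the chain. For consecutive subgroups $H\le H'$, replace the $H$-invariant value $f$ by the smoothed maximum of $f(\sigma\theta)$ over the cosets $H\sigma\subseteq H'$. The result is $H'$-invariant.

For Top-$k$, take $G=S_n$. For Knapsack, choose one $w$ in each $S_n$-orbit, let $G$ be its stabilizer, and define the other programs by relabeling: $f^{\sigma w}(\sigma\theta)\triangleq f^w(\theta)$. This is well defined by $G$-invariance. Differentiating gives equivariance. ∎

### A.3 Proof of Proposition 3 (Prime obstruction)

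Suppose that the fan-in is less than $p$. Let $\mathbb Z_{(p)}$ be the ring of rationals with denominator prime to $p$. Let $\mathcal O$ be the ring of real numbers integral over $\mathbb Z_{(p)}$. A real number integral over $\mathcal O$ lies in $\mathcal O$, and $\mathcal O\cap\mathbb Q=\mathbb Z_{(p)}$.

**Integrality.** Consider a node with inputs $u_i\in\mathcal O$, and let $S$ be the support of its maximizer. By (1),
$$\sum_{i\in S}(u_i-\tau)^r=1.$$
This polynomial equation in $\tau$ has leading coefficient $\pm|S|$, which is a unit because $0<|S|<p$. Thus $\tau$ and all $q_i$ lie in $\mathcal O$. So does the value of the node,
$$\sum_{i\in S}q_iu_i-\frac r{r+1}\Big(\sum_{i\in S}(u_i-\tau)^{r+1}-1\Big).$$
By induction, at any $\theta\in\mathbb Z^n$ all transition probabilities of the walk lie in $\mathcal O$. Hence $\nabla f(\theta)\in\mathcal O^n$.

**A tie among $p$ items.** Let $M$ be an integer larger than the constant $K$ of Proposition 1.

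For Top-$k$, put $j=\min(k,p-1)$, so that $0\le k-j\le n-p$. Give score $0$ to a block of $p$ items, score $M$ to $k-j$ other items, and score $-M$ to the rest. Each suboptimal solution loses at least $M$, so the walk always selects exactly $j$ items of the block.

For Knapsack, give score $M$ to a block of $p$ items and $0$ to the rest. The same conclusion holds with $j=1$.

By equivariance, every coordinate of $\nabla f(\theta)$ in the block equals $j/p$. Since $1\le j<p$, this number is not in $\mathcal O$, a contradiction. ∎

### A.4 Proof of Proposition 4 (Equivariant Gini programs)

From now on, $\Omega$ is the Gini regularizer. We work with a fan-in bound $d$ and a ring $R$, in one of two settings:

- **(A)** $d=2$ and $R=\mathbb Q$;
- **(B)** $d\ge4$ and $R=\mathbb Z[1/d!]$.

In both, $R$ contains $1/2$ and is dense in $\mathbb R$. We use three lemmas, proved in Appendices A.5 to A.7.

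> **Lemma 1 (Local symmetry).** Let $N\ge1$. In setting (B), assume that no prime factor of $N$ exceeds $d$. There are a gadget $\Gamma:\mathbb R^N\to\mathbb R$, with fan-in at most $d$ and offsets in $R$, and a radius $\rho>0$, such that $\Gamma(0)=0$ and $\Gamma$ is symmetric on $[-\rho,\rho]^N$.

> **Lemma 2 (Approximation).** Let $h$ be convex with $h-\max_{\mathcal Y}$ bounded, and let $\varepsilon>0$. For every sufficiently large $\gamma$, some program for $\mathcal Y$ with fan-in at most $2$ and dyadic offsets has a value $F$ with $\sup|F-h|\le\varepsilon$.

> **Lemma 3 (Removing offsets).** Let $d\ge2$. Every program with fan-in at most $d$ and offsets in $\mathbb Z[1/d!]$ has the same value, up to an additive constant, as a plain program for the same set with fan-in at most $d$.

Take $\Gamma$ and $\rho$ from Lemma 1 with $N=|G|$. Take $\gamma\ge\varepsilon/\rho$ large enough for Lemma 2, and let $F$ be the resulting value. Since $G$ preserves $\mathcal Y$, each $\theta\mapsto F(\sigma\theta)$ is also the value of a program for $\mathcal Y$. Identify the sources of these programs and feed their sinks to the gadget. This gives a program for $\mathcal Y$ with value
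$$f(\theta)=\gamma\,\Gamma\Big(\big(F(\sigma\theta)/\gamma\big)_{\sigma\in G}\Big)=h(\theta)+\gamma\,\Gamma\Big(\Big(\frac{F(\sigma\theta)-h(\theta)}\gamma\Big)_{\sigma\in G}\Big).$$

Since $h$ is invariant, the arguments on the right have absolute value at most $\varepsilon/\gamma\le\rho$. Applying an element of $G$ to $\theta$ only permutes them, so $f$ is $G$-invariant. Monotonicity and $\Gamma(c\mathbf 1)=c$ give $|f-h|\le\varepsilon$.

Setting (A) proves the first claim. Setting (B), followed by Lemma 3, proves the second. ∎

### A.5 Proof of Lemma 1

The case $N=1$ is trivial, so let $N\ge2$.

**Nodes as polynomials.** Let $2\le m\le d$, and let $\lambda\in R^m$ have positive entries summing to $1$. Give the $i$-th incoming edge of a node the offset $\lambda_i-(1+\|\lambda\|^2)/2\in R$. When the inputs $u_i$ are close to $0$, the maximizer is $q_i=\lambda_i+u_i-\bar u$, and the node computes
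$$[u_1,\dots,u_m]_\lambda\triangleq\sum_i\lambda_iu_i+\frac12\sum_i(u_i-\bar u)^2.$$
We omit $\lambda$ when it is uniform. For example, $[u,v]=(u+v)/2+(u-v)^2/4$.

Let $\mathcal P\subseteq R[x_1,\dots,x_N]$ be the smallest set that contains the variables and is closed under these brackets. Its elements vanish at $0$. By induction and continuity, each of them is computed near $0$ by a gadget with fan-in at most $d$ and offsets in $R$. It therefore suffices to find a symmetric polynomial in $\mathcal P$.

Put $t_i=x_i-x_1$. Every element of $\mathcal P$ is $x_1$ plus a polynomial in $t_2,\dots,t_N$.

**Available directions.** Let $Z=(z_1,\dots,z_l)$ be a finite list of polynomials over $R$ without constant terms. Write $X\in\mathcal P(Z)$ if there is $\eta>0$ such that
$$X+\sum_js_jz_j\in\mathcal P\qquad\text{for all }s\in R^l\text{ with }\|s\|_\infty<\eta.$$
Spans are taken over $R$. Call a polynomial *$Z$-positive* if it is an element of $\operatorname{span}Z$ plus a nonnegative $R$-combination of squares of elements of $\operatorname{span}Z$.

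> **Lemma 4 (Rules).** Let $X\in\mathcal P(Z)$.
>
> - **(R1)** $X\in\mathcal P(Z')$ for every finite list $Z'$ in $\operatorname{span}Z$. If $z\in\operatorname{span}Z$, then $X+\delta z\in\mathcal P(Z)$ for all small $\delta\in R$.
> - **(R2)** If $u_1,\dots,u_m\in\mathcal P(Z)$, then $[u_1,\dots,u_m]_\lambda\in\mathcal P(Z,u_2-u_1,\dots,u_m-u_1)$.
> - **(R3)** If $z\in\operatorname{span}Z$, then $X+cz^2\in\mathcal P(Z)$ for *every* $c\ge0$ in $R$.
> - **(R4)** If $z$ is $Z$-positive and $\delta$ is a small enough power of $1/2$, then $X+\delta z\in\mathcal P(Z)$ and $X+\delta z/2+\delta^2z^2/4\in\mathcal P(Z,z)$.

*Proof.* (R1) follows by shrinking $\eta$. For (R2), the bracket is affine in $\lambda$, and it commutes with adding a common polynomial to all inputs.

For (R3), by (R1) we may assume $z=z_1$. Let $\eta$ be a valid radius for $X$, and let $\delta\in R$ satisfy $0<\delta<\eta$. Fix $s\in R^l$ with $\|s\|_\infty<\eta$, and put $X_s=X+\sum_js_jz_j$. Choose $\lambda\in R\cap(0,1)$ with
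$$1-\frac{\eta-s_1}{2\delta}<\lambda<\frac{\eta+s_1}{2\delta}.$$
This is possible because the interval has positive length, its left end is below $1$, and its right end is above $0$. Then $X_s+2(1-\lambda)\delta z$ and $X_s-2\lambda\delta z$ lie in $\mathcal P$. Their bracket with weights $(\lambda,1-\lambda)$ is $X_s+\delta^2z^2$.

Thus $X+\delta^2z^2\in\mathcal P(Z)$ with the *same* radius $\eta$, and the step can be repeated. Let $b$ be the reduced denominator of $c$, and choose $\delta=1/(2^ib)<\eta$. Then $\delta\in R$ and $c/\delta^2$ is an integer, which proves (R3).

The first part of (R4) follows from (R1) and (R3). The second follows from (R2) applied to $[X,X+\delta z]$, since $\delta$ is invertible in $R$. ∎

**Completing the error.** For a list $T$ of linear forms, let $T_D$ list the products of between $1$ and $D$ entries of $T$, one for each ordered tuple. Define
$$S_D(T)\triangleq\sum_{\pi\in T_D}\pi^2=\sum_{l=1}^D\Big(\sum_{z\in T}z^2\Big)^l.$$
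A *$D$-remainder in $T$* is an $R$-combination of products of between $2$ and $2D$ entries of $T$.

> **Lemma 5 (Completion).** Let $D$ be a power of $2$. Suppose that $W+H\in\mathcal P(T,Z)$, where $W$ is any polynomial and $H$ is a $D$-remainder in $T$. Then $W+MS_D(T)\in\mathcal P(T_D,Z)$ for all sufficiently large $M\in R$.

*Proof.* Suppose that the directions $T_l$ are available, with $2l\le D$. Apply (R4) in turn to each square $(\pi\pm\pi')^2$ with $\pi,\pi'\in T_l$. Each application changes $H$ by a $D$-remainder. Since $4\pi\pi'=(\pi+\pi')^2-(\pi-\pi')^2$, the directions $T_{2l}$ become available.

Starting from $l=1$, we reach $W+H'\in\mathcal P(T_D,Z)$ for a $D$-remainder $H'$. Write $H'$ as a sum of terms $c\pi\pi'$ with $c\in R$ and $\pi,\pi'\in T_D$. We have
$$-c\pi\pi'=\frac{|c|}2\big(\pi-\operatorname{sgn}(c)\pi'\big)^2-\frac{|c|}2\big(\pi^2+\pi'^2\big).$$
So, for $M\ge\sum|c|$, the polynomial $MS_D(T)-H'$ is a nonnegative $R$-combination of squares of elements of $\operatorname{span}T_D$. Add it using (R3). ∎

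**Acquiring all directions.** Rule (R2) gives a binary bracket only one new direction. The next lemma obtains two, by joining the parallel sides of a trapezoid.

> **Lemma 6 (Trapezoid).** Work in setting (A). Suppose that $W+u\in\mathcal P(Z,Z_1)$ and $W+v\in\mathcal P(Z,Z_2)$, where $u$ is $(Z,Z_1)$-positive and $v$ is $(Z,Z_2)$-positive. Then, for some rationals $a,b>0$,
> $$W+(au+bu^2)+(av+bv^2)\in\mathcal P(Z,u,v).$$

*Proof.* By (R4), there is a rational $\kappa>1$ with $W+\kappa u,\ W+\kappa v\in\mathcal P(Z)$. By (R1) to (R3), both
$$[W+u,W+v]+\frac{\kappa^2-1}4(u-v)^2\qquad\text{and}\qquad[W+\kappa u,W+\kappa v]$$
lie in $\mathcal P(Z,u-v)$. They differ by $(\kappa-1)(u+v)/2$. Their bracket therefore lies in $\mathcal P(Z,u,v)$, and it equals
$$W+\frac{1+\kappa}4(u+v)+\frac{\kappa^2}4(u-v)^2+\frac{(\kappa-1)^2}{16}(u+v)^2.$$
Raise the last coefficient to $\kappa^2/4$ by (R3). This gives the claim with $a=(1+\kappa)/4$ and $b=\kappa^2/2$. ∎

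> **Lemma 7 (All directions).** For every $I\subseteq\{2,\dots,N\}$, the set $\mathcal P(t_I)$ contains an element of $x_1+R[t_I]$, where $t_I=(t_i)_{i\in I}$.

*Proof.* We use induction on $|I|$. For $I=\emptyset$ take $x_1$, and for $I=\{i\}$ take $[x_1,x_i]$. Otherwise write $I=J\sqcup\{i,j\}$, and put $T=(t_J,t_i)$ and $T'=(t_J,t_j)$. The induction hypothesis gives $A\in\mathcal P(T)$ in $x_1+R[T]$, and $B\in\mathcal P(T')$ in $x_1+R[T']$. Every element of $\mathcal P$ built below lies in $x_1+R[t_I]$.

**Setting (B).** Let $\delta$ be a small power of $1/2$. By (R1) and (R2),
$$[A,\ A+\delta t_i,\ B,\ B+\delta t_j]\in\mathcal P(t_I).$$

**Setting (A).** We apply Lemma 6 in three steps. By Lemma 5, for a large power of two $D$, we may assume that
$$A=x_1+u\in\mathcal P(T_D),\qquad u=\ell+MS_D(T),$$
with $\ell\in\operatorname{span}T$ and $M>0$. Likewise $B=x_1+v\in\mathcal P(T'_D)$, with $v$ of the same form in $T'$.

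*Step 1: two nonlinear directions.* The polynomial $u$ is $T_D$-positive, and $v$ is $T'_D$-positive. Lemma 6 with $W=x_1$ and $Z=t_J$ gives
$$x_1+U+V\in\mathcal P(t_J,u,v),\qquad U=au+bu^2,\quad V=av+bv^2.\tag{3}$$

*Step 2: recovering $t_i$.* We claim that there is a polynomial $u^*$, equal to a nonzero multiple of $t_i$ plus an element of $\operatorname{span}(t_J,U,V)$, such that
$$x_1+\beta(U^2+V^2)+u^*\in\mathcal P(T,U,V)\quad\text{for all large rational }\beta.\tag{4}$$

By (R4), $x_1+(1+\delta/2)u+\delta^2u^2/4\in\mathcal P(T,u)$ for some $\delta$ with $\delta^2\le4b$. Raise the coefficient of $u^2$ to $b$ by (R3), and add $\delta't_i$ for a small $\delta'\ne0$ by (R1). With $c=1+\delta/2-a$, this gives
$$x_1+U+z\in\mathcal P(T,u),\qquad z=cu+\delta't_i.$$

Apply Lemma 6 to this element and to (3), with $W=x_1+U$, with $Z=(t_J,u)$, and with the pair $(z,V)$. The hypotheses hold because $z\in\operatorname{span}(T,u)$ and $V$ is $(v)$-positive. Since $t_i\in\operatorname{span}(u,z)$, we obtain $a',b'>0$ with
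$$x_1+U+a'z+b'z^2+a'V+b'V^2\in\mathcal P(T,u,V).$$

Add $b'(cu-\delta't_i)^2$ by (R3). This cancels the cross term in $b'z^2$ and leaves
$$x_1+\ell'+H+b''u^2+a'V+b'V^2\in\mathcal P(T,u,V),$$
where $\ell'\in\operatorname{span}T$, $b''=b+2b'c^2$, and
$$H=(a+a'c)MS_D(T)+2b'\delta'^2t_i^2$$
is a $D$-remainder in $T$.

Take a large rational $\mu$. Replace $H$ by $\mu aMS_D(T)$ using Lemma 5, and raise $b''$ to $\mu b$ using (R3). Since $\mu U=\mu a\ell+\mu aMS_D(T)+\mu bu^2$, the result is
$$x_1+(\ell'-\mu a\ell)+\mu U+a'V+b'V^2\in\mathcal P(T,u,V).$$

As $U$ is $(u)$-positive, (R4) makes the direction $U$ available, and it adds only multiples of $U$ and $U^2$. By (R1), perturb $\ell'-\mu a\ell$ so that its coefficient of $t_i$ is nonzero. By (R3), raise the coefficients of $U^2$ and $V^2$ to $\beta$. This proves (4).

*Step 3: recovering both variables.* Exchanging the roles of $i$ and $j$ in Step 2 gives
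$$x_1+\beta(U^2+V^2)+v^*\in\mathcal P(T',U,V),$$
where $v^*$ is a nonzero multiple of $t_j$ plus an element of $\operatorname{span}(t_J,U,V)$. Choose the same $\beta$ here and in (4). Apply Lemma 6 with $W=x_1+\beta(U^2+V^2)$, with $Z=(t_J,U,V)$, and with the pair $(u^*,v^*)$. We obtain an element of $\mathcal P(t_J,U,V,u^*,v^*)$. The span of this list contains $t_i$ and $t_j$, so the element lies in $\mathcal P(t_I)$. ∎

**A symmetric polynomial.** Let $\Delta$ list all differences $x_i-x_j$ with $i\ne j$. Lemma 7 and (R1) give some $X\in\mathcal P(\Delta)$. The set $\mathcal P(\Delta)$ is closed under permuting the variables, so it contains the $N$ cyclic shifts of $X$. The coefficients of the linear part of $X$ sum to $1$, so the linear parts of these shifts have mean $\bar x$.

A binary bracket preserves $\mathcal P(\Delta)$ and takes the corresponding weighted mean of the linear parts. We can thus average the linear parts of $p$ elements, using the weights $(1-1/l,1/l)$ for $l=2,\dots,p$. These weights lie in $R$ whenever $p$ is a prime factor of $N$.

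Averaging in groups, one prime factor at a time, yields $\bar x+H\in\mathcal P(\Delta)$. Here $H$ is a $D$-remainder in $\Delta$ for some power of two $D$. By Lemma 5, for large $M\in R$,
$$\bar x+M\sum_{l=1}^D\Big(\sum_{i\ne j}(x_i-x_j)^2\Big)^l\in\mathcal P.$$
This polynomial is symmetric, which proves Lemma 1. ∎

### A.6 Proof of Lemma 2

Here $\gamma$ is general. It suffices to achieve error $3\varepsilon$.

**Hard maxima.** Given inputs $a,b$, put $a_0=a$ and $a_{l+1}=g(a_l,b-\gamma)$. If $a\ge b$, then $a_l=a$ for all $l$.

Otherwise, let $s_l=b-a_l$. By (2), $s_{l+1}=\gamma$ if $s_l\ge2\gamma$, and $s_{l+1}=s_l-s_l^2/(4\gamma)$ if $0<s_l\le2\gamma$. Thus $0<s_1\le\gamma$, and $1/s_{l+1}\ge1/s_l+1/(4\gamma)$ for $l\ge1$.

In both cases $|a_l-\max(a,b)|\le4\gamma/l$. By composition, at any strength, binary gadgets with integer offsets approximate the maximum of finitely many inputs uniformly.

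**Finitely many affine pieces.** Choose $B>0$ with $|h-\max_{\mathcal Y}|\le B$. The conjugate $h^*$ has domain $\operatorname{conv}(\mathcal Y)$, where $|h^*|\le B$. A closed convex function that is finite on a polytope is continuous on it (Rockafellar, 1970, Theorems 10.2 and 20.5). Hence $h^*$ is uniformly continuous on its domain.

Write $\mu\in\operatorname{conv}(\mathcal Y)$ as the mean of a distribution on $\mathcal Y$, and let $\hat\mu$ be the mean of $m=2^L$ independent samples. Then $\mathbb E\hat\mu=\mu$ and $\mathbb E\|\hat\mu-\mu\|^2\le n/m$. We may therefore fix $L$ so that $\mathbb Eh^*(\hat\mu)\le h^*(\mu)+\varepsilon$ for every $\mu$. Since $h=h^{**}$,
$$h(\theta)-\varepsilon\le\max_{(y^1,\dots,y^m)\in\mathcal Y^m}\big(\langle\theta,\bar y\rangle-h^*(\bar y)\big)\le h(\theta),\qquad\bar y=\frac1m\sum_jy^j.\tag{5}$$

**Approximate means.** Let $E:\mathbb R^m\to\mathbb R$ be the balanced binary tree of gates $g-\gamma/4$. By (2),
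$$\frac{a+b}2\le g(a,b)-\frac\gamma4\le\min\Big(\max(a,b),\ \frac{a+b}2+\frac{(a-b)^2}{4\gamma}\Big).$$
All values in the tree therefore stay within the range of its inputs. With $s=\max u-\min u$, it follows that
$$\bar u\le E(u)\le\bar u+\frac{Ls^2}{4\gamma}.$$

Put $s_*=2Bm$ and assume $\gamma\ge Ls_*^2/(4\varepsilon)$. Fix a tuple in $\mathcal Y^m$ and let $u_j=\langle\theta,y^j\rangle$. We claim that $E(u)-h^*(\bar y)\le h(\theta)+\varepsilon$.

If $s\le s_*$, this follows from $E(u)\le\bar u+\varepsilon$ and (5). If $s>s_*$, raise every input below $\max u-s_*$ to that level. By monotonicity,
$$E(u)\le\max u-\frac{s_*}m+\varepsilon\le\max\nolimits_{\mathcal Y}(\theta)-2B+\varepsilon,$$
and the claim follows from the choice of $B$.

**Assembly.** By the claim, the bound $E(u)\ge\bar u$ and (5), the maximum of $E(u)-h^*(\bar y)$ over all tuples is within $\varepsilon$ of $h$. Compute each $\langle\theta,y\rangle$ by a path. Replace each constant $h^*(\bar y)$ by a dyadic multiple of $\gamma$ within $\varepsilon$ of it. Approximate the outer maximum within $\varepsilon$ as in the first paragraph. Every $y\in\mathcal Y$ occurs, so this is a program for $\mathcal Y$, and its error is at most $3\varepsilon$. ∎

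### A.7 Proof of Lemma 3

Let $\mathcal C$ be the set of constants $c$ such that a plain one-input gadget of fan-in at most $d$ computes $x\mapsto x+c$. It contains $0$. It is closed under addition and under $\max_\Omega$ of at most $d$ arguments.

The group $\mathcal D=\mathcal C-\mathcal C$ is also closed under these maxima. Indeed, finitely many elements of $\mathcal D$ can be moved into $\mathcal C$ by adding one common element of $\mathcal C$.

**The group $\mathcal D$ contains $\mathbb Z[1/d!]$.** The smoothed maximum of $m$ zeros is $1/2-1/(2m)$. Taking $m=2$ gives $1/4\in\mathcal D$. It follows that $1/m\in\mathcal D$ for all $1\le m\le d$.

For $c\in\mathcal D$ with $|c|\le1$, equation (2) gives
$$c^2/2=g(c,0)+g(-c,0)-1/2\in\mathcal D.$$
Applying this to $c$, $c'$ and $c+c'$ shows that $cc'\in\mathcal D$ whenever $c,c'\in\mathcal D$ and $|c|,|c'|\le1/2$. So $\mathcal D$ contains all products of the numbers $1/2,\dots,1/d$. These products generate $\mathbb Z[1/d!]$ as a group.

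**Conversion.** In topological order, we build for each node $v$ a plain counterpart with value $f_v+c_v$, where $c_v\in\mathcal C$ and $c_{\rm source}=0$.

Choose $c_v\in\mathcal C$ such that $b_e-c_u+c_v\in\mathcal C$ for every incoming edge $e=(u,v)$. On each such edge, keep the label and replace the offset by a plain gadget that adds $b_e-c_u+c_v$. Every input of the new node exceeds the corresponding original input by $c_v$, so its value is $f_v+c_v$. The set of label sums is unchanged. ∎
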